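# The Critical Dimension of Semiparametric Copula Quantile Regression for Complete or Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The copula quantile regression estimator of De Backer, El Ghouch and Van Keilegom weights the observed responses by a product of bivariate kernel copula estimates, one for each covariate. In fixed dimension its rate does not depend on the number of covariates. We ask how many covariates it can take, and what it estimates when given too many. We add $p$ irrelevant covariates to a fixed regression problem and show that the outcome is decided by one observable index $\lambda$, of order $p/\{nh^2\log(1/h)\}$ at interior points, where $h$ is the bandwidth. With probit-transformation smoothing, the estimated quantile function is consistent only if $\lambda=0$. For $0<\lambda<1$ it converges to that of an explicit truncation of the true conditional law, and for $\lambda\ge1$ every estimated quantile converges to the marginal median of the uncensored responses. This yields a distribution-free formula for the coverage of prediction intervals. With mirror-reflection smoothing, consistency persists up to and including $\lambda=1$. Below this value we find the exact exponent of the added error, and above it a non-degenerate limit law in closed form.

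## 1 Introduction

Nonparametric estimates of a conditional quantile deteriorate quickly as covariates are added, and copulas offer one way of imposing enough structure to prevent this. Noh et al. (2013, 2015) expressed conditional means and quantiles as weighted marginal ones, with a copula density as the weight. Dette et al. (2014) then observed that common parametric copulas can miss even a parabolic regression curve.

De Backer et al. (2017) responded by estimating the copula of the response with each covariate by a kernel method, keeping a parametric model only for the dependence among covariates given the response. They also allowed for right censoring. As all the smoothing is bivariate, their convergence rate does not involve the dimension. Related results for nonparametric copula estimators are due to Nagler and Czado (2016), Tepegjozova et al. (2022) and Nagler and Vatter (2024).

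All these results keep the dimension fixed. Gauss and Nagler (2025) let it grow, but study the estimation of vine parameters. For kernel vines, Holmsen et al. (2026) report numerically a loss of accuracy in high dimension. We know of no theorem that locates the breakdown of a kernel copula regression estimator.

This paper locates it for the estimator of De Backer et al. In that construction every bivariate estimate has the response as one argument, and the product of the estimates is summed over the responses. The product is useless as a density estimate once the number $p$ of factors is much larger than $nh^2$. The sum survives for a further logarithmic factor. It then fails in a way that depends on the boundary correction, a choice which in fixed dimension does not affect the rate at interior points. The probit transformation erases the tails of the conditional law, whereas mirror reflection concentrates the weight at a few random places.

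The mechanism is that of the random energy model of Derrida (1981). Limit laws for sums of independent random exponentials and products were obtained by Bovier et al. (2002), Ben Arous et al. (2005) and Cranston and Molchanov (2005), and the exponents below are those of that theory. Madaule et al. (2016) prove a similar freezing for log-correlated Gaussian fields. In statistics the model appears in Merhav (2010), and in Biroli and Mézard (2024) and Zavatone-Veth and Pehlevan (2024) for fully multivariate kernel smoothers in dimension of order $\log n$. The collapse of importance weights (Bengtsson et al., 2008) and the accumulation of noise in independence classifiers (Fan and Fan, 2008) are related effects. None of these results covers our setting. Here the dimension is a power of $n$, the factors are rank statistics that depend on one another along the response axis, and their variance may blow up at its ends.

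Section 2 defines the estimator and Section 3 states the limit theorems. Section 4 converts them into critical dimensions, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology and Estimation

### 2.1 Copula-based estimator in fixed dimension

Let $T$ be a continuous response, $\boldsymbol X$ a covariate vector of fixed dimension $d\ge0$, and $C$ a censoring variable. We observe $n$ independent copies of $(Y,\Delta,\boldsymbol X)$, where $Y=\min(T,C)$ and $\Delta=\mathbb 1(T\le C)$. Complete data correspond to $C=\infty$. Let $Y_{(1)}<\dots<Y_{(N)}$ be the uncensored responses, and call $u_i=i/(N+1)$, $1\le i\le N$, the *grid points*. A superscript $u$ indicates conditioning on $\Delta=1$.

At a point $\boldsymbol x$, De Backer et al. estimate the conditional $\tau$-quantile $m_\tau(\boldsymbol x)$ by

$$
\hat m^0_\tau=\arg\min_a\sum_{i=1}^N\rho_\tau(Y_{(i)}-a)\,\hat\omega_i,\qquad 
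\hat\omega_i\propto\frac{\hat c^{\,u}_{Y\boldsymbol X}\big(u_i,\hat{\boldsymbol F}^u(\boldsymbol x)\big)}{1-\hat G_C(Y_{(i)}-\mid\boldsymbol x)} .
$$

Here $\rho_\tau$ is the check function, and the hats denote estimates of the copula density, the covariate margins and the censoring distribution. We always take the smallest minimiser, and we scale the nonnegative weights so that $N^{-1}\sum_i\hat\omega_i=1$. Then $\hat\omega_i$ estimates $\omega(u_i)$, where $\omega$ is the density of $F^u_Y(T)$ given $\boldsymbol X=\boldsymbol x$. With $\Omega(u)=\int_0^u\omega$ and $Q=(F_Y^u)^{-1}$, the target is

$$m_\tau(\boldsymbol x)=Q\big(\Omega^{-1}(\tau)\big).\tag{2.1}$$

### 2.2 Copula-based estimator with many covariates

Suppose now that $p=p_n$ further continuous covariates $Z_1,\dots,Z_p$ are recorded, independent of each other and of $(T,C,\boldsymbol X)$. The conditional quantile at $(\boldsymbol x,\boldsymbol z)$ is still $m_\tau(\boldsymbol x)$. The censoring law and the conditional copula density of the covariates given the response are unchanged, and we leave their estimates unchanged too. The only new ingredients are the $p$ kernel estimates of the copulas of $(Y,Z_j)$.

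We consider two of the smoothers discussed by De Backer et al.: mirror reflection (Gijbels and Mielniczuk, 1990) and the probit transformation (Charpentier et al., 2006). Let $K_h=K(\cdot/h)/h$ for a kernel $K$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put

$$
\begin{aligned}
\text{mirror:}&\quad k(u,u')=K_h(u-u')+K_h(u+u')+K_h(2-u-u'),&& q(u)=1,\\
\text{probit:}&\quad k(u,u')=K_h\big(\Phi^{-1}(u)-\Phi^{-1}(u')\big)/q(u),&& q(u)=\phi(\Phi^{-1}(u)).
\end{aligned}
$$

Let $R_{ij}$ be the rank, among the uncensored observations, of the value of $Z_j$ attached to $Y_{(i)}$. Define

$$
w_i(u)=\frac{k(u,u_i)}{\sum_lk(u,u_l)},\qquad \hat c_j(u,v)=\sum_{i=1}^Nw_i(u)\,k(v,u_{R_{ij}}).
$$

This is the usual product-kernel estimate, rescaled to integrate to one in $v$. The rescaling makes the mean of $\hat c_j(u,v)$ exactly constant in $u$, so the effects found below do not come from an accumulation of smoothing bias.

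Let $v_j$ be the number of uncensored observations with $Z_j\le z_j$, divided by $N+1$. The estimator under study is

$$
\hat m_\tau=\arg\min_a\sum_{i=1}^N\rho_\tau(Y_{(i)}-a)\;\hat\omega_i\prod_{j=1}^p\hat c_j(u_i,v_j).\tag{2.2}
$$

Write $\kappa=\int K^2$, $L=\log(1/h)$ and $\|w(u)\|^2=\sum_iw_i(u)^2$, and set

$$
\gamma_j=\frac N{N-1}\,\frac{\kappa}{h\,q(1/2)}\Big(\|w(v_j)\|^2-\frac1N\Big),\qquad \Lambda=\frac12\sum_{j=1}^p\gamma_j,\qquad\lambda_n=\frac\Lambda L .\tag{2.3}
$$

The number $\gamma_j$ is asymptotically the squared coefficient of variation of $\hat c_j(1/2,v_j)$, and is of order $1/(nh^2)$ at interior points. The index $\lambda_n$ can be computed from the data. Informally, it compares the spurious information $\Lambda$ that the fitted copulas carry about the response with the entropy $L$ of a response resolved into $1/h$ intervals.

## 3 Asymptotic Properties

We work under the following conditions.

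**(C1)** $K$ is a Lipschitz symmetric probability density vanishing outside $[-1,1]$, with $K(0)>0$.

**(C2)** $h=n^{-\beta+o(1)}$ for some $0<\beta<1/2$, $\ \log p=O(\log n)$, and $\mathbb P(\Delta=1)>0$.

**(C3)** Equation (2.1) holds with $Q$ continuous and strictly increasing, and with $\omega$ a continuous positive probability density on $(0,1)$. For every compact $A\subset(0,1)$, $\ \max_{u_i\in A}|\hat\omega_i-\omega(u_i)|=o_p(1)$.

**(C4)** The point $\boldsymbol z$ is deterministic or independent of the sample, and $\lambda_n$ converges in probability to a constant $\lambda\in[0,\infty]$. For the probit smoother, moreover, $\mathbb P(\min_jv_j>0)\to1$ and $\sum_j\gamma_j\mathbb 1(\gamma_j>L^{-2})=o_p(L)$.

Condition (C3) concerns only the problem without the added covariates, and plays the role of the high-level conditions of De Backer et al. It holds trivially for complete data with $d=0$. The last part of (C4) prevents a few extreme coordinates of $\boldsymbol z$ from dominating. Section 4 verifies (C4) for interior points and for points drawn from the covariate distribution.

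We begin with the probit smoother. Throughout, $\tau\in(0,1)$ is fixed.

**Theorem 3.1.** *Assume (C1)–(C4) for the probit smoother. The following limits hold in probability.*

*(i) If $\lambda=0$, then $\hat m_\tau\to m_\tau(\boldsymbol x)$.*

*(ii) If $0<\lambda<1$, then*
$$
\hat m_\tau\to m_{(1-\tau)\tau_-+\tau\tau_+}(\boldsymbol x),\qquad\text{where }\ \tau_\pm=\Omega\Big(\Phi\big(\pm\sqrt{2\log(1/\lambda)}\big)\Big).
$$

*(iii) If $1\le\lambda\le\infty$, then $\hat m_\tau\to Q(1/2)$.*

In case (ii) the procedure estimates the conditional law of $T$ truncated to the responses whose marginal normal score $\Phi^{-1}(F_Y^u(T))$ is smaller than $\sqrt{2\log(1/\lambda)}$ in absolute value. It is therefore inconsistent at every level $\tau$ but one. In case (iii) the limit depends on neither $\tau$ nor $\boldsymbol x$. As the limits are deterministic, the failure is not revealed by variability across samples. It does affect prediction, by an amount that is the same for all distributions.

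**Corollary 3.2.** *For complete data, compute the probit estimator at the covariates of a new independent observation $(T_0,\boldsymbol X_0,\boldsymbol Z_0)$. Assume (C1), (C2), (C4), and (C3) for almost every $\boldsymbol x$. For $0<\tau_1<\tau_2<1$ and $0<\lambda<1$,*
$$
\mathbb P\big(\hat m_{\tau_1}\le T_0\le\hat m_{\tau_2}\big)\longrightarrow(\tau_2-\tau_1)\Big\{2\Phi\big(\sqrt{2\log(1/\lambda)}\big)-1\Big\}.
$$
*The limit is $\tau_2-\tau_1$ if $\lambda=0$, and $0$ if $\lambda\ge1$.*

The tails disappear first because the variance of the probit estimate increases away from the median. The mirror estimate has constant variance in the interior, and behaves differently.

**Theorem 3.3.** *Assume (C1)–(C4) for the mirror smoother, with $\lambda<\infty$. Assume also that $\max_i\hat\omega_i$ is bounded by a constant with probability tending to one.*

*(i) If $\lambda\le1$, then $\hat m_\tau\to m_\tau(\boldsymbol x)$ in probability.*

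*(ii) If $0<\lambda<1$ and $Q$ has a continuous positive derivative near $\Omega^{-1}(\tau)$, then*
$$
|\hat m_\tau-\hat m_\tau^0|=h^{\,r(\lambda)+o_p(1)},\qquad r(\lambda)=\begin{cases}1/2-\lambda,&\lambda\le1/4,\\(1-\sqrt\lambda)^2,&\lambda\ge1/4.\end{cases}
$$

*(iii) If $\lambda>1$, put $\alpha=\lambda^{-1/2}$. For every $u\in(0,1)$,*
$$
\mathbb P\big(\hat m_\tau\le Q(u)\big)\longrightarrow\frac1{\pi\alpha}\arg\Big\{\tau^\alpha\int_u^1\omega^\alpha+e^{\mathrm i\pi\alpha}(1-\tau)^\alpha\int_0^u\omega^\alpha\Big\}.
$$

Part (ii) is a two-sided statement. If $\hat m_\tau^0-m_\tau(\boldsymbol x)=O_p(h^{1/2})$, it gives the exact exponent of the whole estimation error. The bivariate rate $(nh^2)^{-1/2}+h^2$ meets this requirement when $\beta<1/3$. In part (iii) the limit law is continuous and spread over the whole range of the response.

Theorem 3.3 also holds for the mirror estimate without rescaling. Indeed, $N^{-1}\sum_lk(u,u_l)=1+O(1/(Nh))$ uniformly, and $p=O(Nh^2L)$. The rescaling thus changes the weights by a factor $1+O(hL)$, which can be absorbed into $\hat\omega_i$ and moves $\hat m^0_\tau$ by $o_p(h^{1/2})$ in part (ii).

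The consistency statements lie beyond the reach of arguments based on convergence of the weights. At interior points $\boldsymbol z$, Lemma A.1(c) shows that the product in (2.2), divided by its mean, tends to zero in probability at each grid point as soon as $p/(nh^2)\to\infty$.

## 4 Critical Dimensions and Numerical Illustration

Call a deterministic $\boldsymbol z$ *interior* if the scores $\zeta_j=\Phi^{-1}(F_{Z_j}(z_j))$ are bounded uniformly in $j$ and $n$. Call $\boldsymbol z$ *random* if it is an independent draw of $(Z_1,\dots,Z_p)$.

**Proposition 4.1.** *Assume (C1) and (C2). In each of the following cases, (C4) holds provided that the stated limit exists in probability.*

*(a) Mirror smoother, $\boldsymbol z$ interior or random:* $\ \lambda=\lim\ \kappa^2p/(2Nh^2L)$.

*(b) Probit smoother, $\boldsymbol z$ interior:* $\ \lambda=\lim\ \pi\kappa^2\sum_je^{\zeta_j^2/2}/(Nh^2L)$.

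*(c) Probit smoother, $\boldsymbol z$ random:* $\ \lambda=\lim\ 2\sqrt\pi\,\kappa^2p\sqrt{\log p}/(Nh^2L)$, *if this limit is finite.*

The critical dimension for mirror reflection is therefore
$$p^*=2Nh^2\log(1/h)/\kappa^2 .$$
For the customary bandwidth $h\asymp n^{-1/6}$ it has order $n^{2/3}\log n$, while probit prediction intervals lose their coverage on the scale $n^{2/3}\sqrt{\log n}$. Censoring enters these thresholds only through the number $N$ of observed events.

The table evaluates Corollary 3.2 for a nominal 90% prediction interval.

| $\lambda$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | $\ge1$ |
|---|---|---|---|---|---|---|
| Limiting coverage | 0.90 | 0.87 | 0.81 | 0.68 | 0.50 | 0 |

For the mirror smoother, take complete data, $d=0$, $\tau=1/2$ and $\lambda=4$. The limit in Theorem 3.3(iii) is then $(2/\pi)\arctan\{u/(1-u)\}$, so the estimated median falls outside the true quartiles with limiting probability $0.41$. These figures are values of the limit formulas and do not come from simulations. Since the large parameter is $\log(1/h)$, convergence may be slow.

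## 5 Conclusion

A rate that is free of the dimension still leaves a limit on the number of covariates. For semiparametric copula quantile regression, we have identified this limit with its constant, together with what the estimator converges to beyond it. The answer is governed by the observable index (2.3) and by the way the variance of the bivariate smoother changes along the response axis.

Our results concern independent irrelevant covariates, retained without selection, with no conditional dependence parameters fitted for them. They do not cover the local-likelihood smoother of Geenens et al. (2017), which De Backer et al. use in their numerical work, nor mirror reflection with $\lambda=\infty$.

## Appendix

### Notation and tools

Condition on the $(Y_i,\Delta_i,\boldsymbol X_i)$, on $\boldsymbol z$, and on the order statistics of each $Z_j$ among the uncensored observations. This fixes $N$, the $\hat\omega_i$ and the $v_j$, and leaves the vectors $(R_{ij})_{i\le N}$ independent uniform permutations. By passing to subsequences, we may treat the convergences in our assumptions as deterministic. Except in the proofs of Corollary 3.2 and Proposition 4.1, probabilities are conditional ones. The letters $c,C$ now denote positive constants.

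Put
$$
\xi_j(u)=N\sum_iw_i(u)\,w_{R_{ij}}(v_j),\qquad W(u)=\prod_j\xi_j(u),\qquad g(u)=\frac{q(1/2)}{q(u)},
$$
$$
M(A)=\frac1N\sum_{u_i\in A}W(u_i),\qquad M_\omega(A)=\frac1N\sum_{u_i\in A}\hat\omega_iW(u_i).
$$
Thus $g=1$ for the mirror smoother and $g(\Phi(s))=e^{s^2/2}$ for the probit smoother. Since $\xi_j(u)/\hat c_j(u,v_j)$ does not depend on $u$, the estimator $\hat m_\tau$ is the response attached to the grid point
$$\hat u=\min\{u:M_\omega((0,u])\ge\tau M_\omega((0,1))\}.$$
As $Y_{(i)}-Q(u_i)\to0$ in probability, uniformly on compact sets, it suffices to study $\hat u$.

A *cell* is an interval of length $h/L$. An index $j$ is *regular* if $\gamma_j\le L^{-2}$. The sum of $\gamma_j$ over the other indices is $o(L)$. This follows from (C4) in the probit case, and from (A.1) below in the mirror case, where every index is regular.

We use the following published results. Write $\mathcal C(\eta,y)=\sup_a\mathbb P(a\le\eta\le a+y)$.

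**(T1)** (Joag-Dev and Proschan, 1983.) A uniform random permutation of given numbers is negatively associated (NA). Unions of independent NA families are NA, and so are nondecreasing functions of disjoint subfamilies. For NA variables, $\mathbb E\prod f_l(\eta_l)\le\prod\mathbb Ef_l(\eta_l)$ if the $f_l\ge0$ are all nondecreasing or all nonincreasing.

**(T2)** (Shao, 2000.) For centred NA variables and $1<t\le2$, $\ \mathbb E|\sum\eta_l|^t\le4\sum\mathbb E|\eta_l|^t$.

**(T3)** (Newman, 1984.) For square-integrable NA variables and real $\theta_l$,
$$\Big|\mathbb Ee^{\mathrm i\sum\theta_l\eta_l}-\prod\mathbb Ee^{\mathrm i\theta_l\eta_l}\Big|\le\sum_{l\ne l'}|\theta_l\theta_{l'}\mathrm{Cov}(\eta_l,\eta_{l'})|.$$

**(T4)** (Kolmogorov–Rogozin; see Petrov, 1995.) For independent variables and $\ell,y>0$,
$$\mathcal C\Big(\sum\eta_l,\ell\Big)\le C(1+\ell/y)\Big[\sum\{1-\mathcal C(\eta_l,y)\}\Big]^{-1/2}.$$

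**(T5)** (Ehrhard, 1983.) If $\eta$ is a convex function of a standard Gaussian vector, then $y\mapsto\Phi^{-1}(\mathbb P(\eta\le y))$ is concave.

For both smoothers, $w_i(u)>0$ implies $|u_i-u|<h$. The family $\{w_{R_{ij}}(v_j)\}_{i,j}$ is NA. Hence, by (T1), *the masses that $M$ or $M_\omega$ gives to sets at mutual distance at least $2h$ are NA.*

### Preliminary lemmas

**Lemma A.1.** *The following hold uniformly in $j$ and in grid points $u,u'$.*

*(a) $\mathbb E\xi_j(u)=1$ and $\mathrm{Cov}(\xi_j(u),\xi_j(u'))=\gamma_j\Gamma(u,u')$, where*
$$\Gamma(u,u')=\frac{Nh\,q(1/2)}\kappa\Big(\sum_iw_i(u)w_i(u')-\frac1N\Big).$$
*We have $\Gamma(u,u)\asymp\min\{g(u),Nh\}$. If $u$ stays in a compact subset of $(0,1)$ and $|u-u'|\le h/L$, then $\Gamma(u,u')=g(u)+o(1)$. For the mirror smoother, $\Gamma(u,u)$ equals a constant $\nu\to1$ on $[h,1-h]$, and is at least $1-o(1)$ elsewhere.*

*(b) With $V=\mathrm{Var}\,\xi_j(u)$, we have $\mathbb P(|\xi_j(u)-1|>y)\le2\exp\{-c\min(y,y^2)/V\}$ for all $y>0$.*

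*(c) $\mathbb E\sqrt{\xi_j(u)}\le\exp\{-c\min(V,1)\}$.*

*Proof.* The mean and covariance are the standard formulas for linear permutation statistics.

In the probit case, $|\Phi^{-1}(u)|=O(\sqrt{\log N})$ at grid points, so $\phi$ varies by a factor $1+o(1)$ within distance $h$ of $\Phi^{-1}(u)$. Comparing the sum with an integral, with an error controlled by the total variation of $K^a$, gives
$$\sum_iK^a\Big(\frac{\Phi^{-1}(u)-\Phi^{-1}(u_i)}h\Big)=Nhq(u)\Big(\int K^a+o(1)\Big)+O(1),\qquad a=1,2.$$
The term $u_i=u$ contributes $K(0)^a>0$. Hence
$$
\max_iw_i(u)\asymp\|w(u)\|^2\asymp\frac1{1+Nhq(u)},\qquad\|w(u)\|^2\sim\frac\kappa{Nhq(u)}\ \text{ if }Nhq(u)\to\infty.\tag{A.1}
$$
For the mirror smoother, the same comparison gives the first relation on $[0,1]$ and the second on $[h,1-h]$. At grid points of $[h,1-h]$ the vectors $w(u)$ are shifts of one another. Near the boundary $\|w(u)\|^2\ge(\kappa-o(1))/(Nh)$, because cross products of reflected kernels are nonnegative. Finally, since $K$ is Lipschitz,
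$$Nh\,\|w(u)-w(u')\|^2\le C|u-u'|^2/h^2,\tag{A.2}$$
on compact sets in the probit case and on $[0,1]$ in the mirror case. This proves (a).

By (A.1), $V\asymp N\|w(u)\|^2\|w(v_j)\|^2$. So $\xi=\xi_j(u)$ is a sum of NA terms with values in $[0,B]$, where $B=CV$, whose means add up to one. By (T1) and the bound $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb Ee^{t(\xi-1)}\le e^{t^2B}$ for $|t|\le1/B$. This gives (b).

For (c), the Cauchy–Schwarz inequality and $(\sqrt\xi+1)^2\le4+2|\xi-1|$ yield
$$V^2\le\mathbb E(\sqrt\xi-1)^2\,\big(4V+2\mathbb E|\xi-1|^3\big).$$
If $V\le1$, the last factor is $O(V)$ by (b). If $V>1$ it is $O(V^2)$, since expanding the cube and using (T1) gives $\mathbb E\xi^3\le1+3B+B^2$. It remains to note that $1-\mathbb E\sqrt\xi=\frac12\mathbb E(\sqrt\xi-1)^2$. ∎

**Lemma A.2.** *Let $\lambda<\infty$ and $1<t\le2$. Let $A$ be a set of grid points covered by $m$ of the intervals $[2lh,2(l+1)h)$, on which $\Gamma(u,u)\le\bar g+o(1)$ for a constant $\bar g$. For uniformly bounded numbers $b_i$,*
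$$\mathbb E\Big|\frac1N\sum_{u_i\in A}b_i\{W(u_i)-1\}\Big|^t\le m\,h^{\,t-t(t-1)\lambda\bar g+o(1)}.$$

*Proof.* For all $x\ge0$,
$$x^t\le1+t(x-1)+\tfrac12t(t-1)(x-1)^2+C|x-1|^3.$$
By Lemma A.1(b), $\mathbb E\xi_j(u)^t\le1+\frac12t(t-1)\gamma_j(\bar g+o(1))$ for regular $j$. For the other indices, $\mathbb E\xi_j(u)^t\le\mathbb E\xi_j(u)^2\le1+C\gamma_j$. Therefore $\mathbb EW(u)^t\le h^{-t(t-1)\lambda\bar g+o(1)}$.

Split the sum into four parts, according to the sign of $b_i$ and the parity of $l$. In each part, the contributions of the intervals are NA up to a common sign. Each contribution has $L^t$ norm at most $Ch\max_A\|W(u)\|_t$. Now apply (T2). ∎

For the next two lemmas let $\lambda>0$, so that $L=O(\Lambda)$. Given a cell $I$ in a fixed compact subset of $(0,1)$, choose a grid point $u_I\in I$, and put
$$g_I=g(u_I),\qquad H_I=\sum_{j\text{ regular}}\{\xi_j(u_I)-1\}.$$
For regular $j$, grid points $u\in I$, bounded $t$ and fixed $a\ge0$, Lemma A.1(b) and the Cauchy–Schwarz inequality give
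$$\mathbb E\big[|\xi_j(u)-1|^ae^{|t(\xi_j(u_I)-1)|}\big]=O(\gamma_j^{a/2}).\tag{A.3}$$
Expand each factor to second order, with remainder $O(\gamma_j^{3/2})=O(\gamma_j/L)$. Uniformly in $I$, $u\in I$ and bounded $t$, we obtain
$$
\log\mathbb Ee^{tH_I}=\Lambda\{t^2g_I+o(1)\},\qquad\log\mathbb E\big[W(u)e^{tH_I}\big]=\Lambda\{(t^2+2t)g_I+o(1)\}.\tag{A.4}
$$
The irregular factors of $W(u)$ drop out because they have mean one and are independent of the rest.

**Lemma A.3.** *Let $0<\lambda\le\infty$, and let $A\subset(0,1)$ be a compact interval with $g_A=\min_Ag>1/\lambda$. Then*
$$\Lambda^{-1}\log M(A)\le-\big(\sqrt{g_A}-\lambda^{-1/2}\big)^2+o_p(1).$$

*Proof.* Fix $b\in(\lambda^{-1/2},\sqrt{g_A})$, and cover $A$ by $O(L/h)=e^{\Lambda(1/\lambda+o(1))}$ cells contained in $A$. Let $E_I=\{H_I\le2b\sqrt{g_I}\,\Lambda\}$. The first part of (A.4), with $t=b/\sqrt{g_I}$, gives $\mathbb P(E_I^c)\le e^{-\Lambda(b^2+o(1))}$. So all the $E_I$ occur with probability tending to one.

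For $u\in I$, the second part of (A.4), with $t=b/\sqrt{g_I}-1<0$, gives
$$\mathbb E[W(u)\mathbb 1_{E_I}]\le e^{-2tb\sqrt{g_I}\Lambda}\,\mathbb E[W(u)e^{tH_I}]=\exp\big[-\Lambda\{(\sqrt{g_I}-b)^2+o(1)\}\big].$$
Average over the grid points of $A$, apply Markov's inequality, and let $b\downarrow\lambda^{-1/2}$. ∎

**Lemma A.4.** *Let $0<\lambda\le\infty$, $\epsilon>0$ and $t\ge0$. If $\lambda=\infty$, take $t=0$ and read $t^2\lambda$ as $0$. Let $J$ be an interval inside a fixed compact subset of $(0,1)$, on which $g=1+o(1)$. If $J$ contains $m$ cells at mutual distance at least $2h$, then, uniformly in $J$,*
$$\mathbb P\big(M(J)<h\,e^{(2t-1-\epsilon)\Lambda}\big)\le\exp\big(-m\,h^{\,t^2\lambda+o(1)}\big).$$

*Proof.* By (T1), it suffices to show that a single cell $I$ has mass at least $he^{(2t-1-\epsilon)\Lambda}$ with probability at least $h^{t^2\lambda+o(1)}$.

Write $W=W'W''$, where $W'$ collects the regular factors. The average of $W''$ over the grid points of $I$ has mean one and second moment $e^{o(L)}$. By the Paley–Zygmund inequality, it exceeds $1/2$ with probability $e^{-o(L)}$. Condition on any values of the irregular permutations for which this happens.

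Let $\mathbb P^*$ have density $e^{tH_I}/\mathbb Ee^{tH_I}$. The regular permutations remain independent under $\mathbb P^*$. For $u\in I$ and $\delta_j=\xi_j(u)-1$, Lemma A.1 and (A.3) give
$$\mathbb E^*\delta_j=(t+o(1))\gamma_j,\qquad\mathbb E^*\delta_j^2=(1+o(1))\gamma_j,\qquad\mathbb E^*\delta_j^4=O(\gamma_j^2),$$
as well as $\mathbb P^*(|\delta_j|>1/2)\le Ce^{-cL^2}$. Since $\log p=O(L)$, all the $|\delta_j|$ are at most $1/2$ with $\mathbb P^*$-probability tending to one. The inequalities of Chebyshev and Markov then show that
$$\log W'(u)=\sum\delta_j-\tfrac12\sum\delta_j^2+O\Big(\sum|\delta_j|^3\Big)=\Lambda\{2t-1+o_{p^*}(1)\},$$
with probability bounds that are uniform in $u$.

By Markov's inequality, with $\mathbb P^*$-probability tending to one, the points where $W'(u)\ge e^{(2t-1-\epsilon/2)\Lambda}$ carry at least half of $\sum_{u_i\in I}W''(u_i)$. On that event
$$M(I)\ge c(h/L)e^{(2t-1-\epsilon/2)\Lambda}\ge he^{(2t-1-\epsilon)\Lambda}.$$
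If $t=0$, then $\mathbb P^*=\mathbb P$ and we are done. Otherwise $H_I=\Lambda\{2t+o_{p^*}(1)\}$, so (A.4) gives $\log(d\mathbb P^*/d\mathbb P)=L\{t^2\lambda+o_{p^*}(1)\}$. Changing back to $\mathbb P$ completes the proof. ∎

### Proof of Theorem 3.1

*Step 1: the far tails.* Let $\lambda>0$, and fix a large constant $G$. If $g(u)>G$, then $\Gamma(u,u)\ge cG$ for large $n$. Lemma A.1(c), applied to the regular indices, gives $\mathbb E\sqrt{W(u)}\le e^{-cG\Lambda}$, with $c$ independent of $G$. Consequently
$$\mathbb E\sqrt{M_\omega(\{g>G\})}\le\sum_i\sqrt{\hat\omega_i/N}\;e^{-cG\Lambda}\le\sqrt N\,e^{-cG\Lambda}.$$
Since $\log N=O(\Lambda)$, for each $a>0$ there is a $G$ such that
$$M_\omega(\{g>G\})=o_p(e^{-a\Lambda}).\tag{A.5}$$
On the compact set $\{g\le G\}$, the measures $M$ and $M_\omega$ agree up to constant factors, by (C3).

*Step 2: the case $\lambda<1$.* Let $J_\lambda=\{u:\lambda g(u)<1\}$. For a compact interval $A\subset J_\lambda$, put $\bar g=\max_Ag$ and choose $t\in(1,2]$ with $t\lambda\bar g<1$. With $m=O(1/h)$, the bound of Lemma A.2 is $h^{(t-1)(1-t\lambda\bar g)+o(1)}\to0$. Thus $M_\omega(A)\to\int_A\omega$ in probability.

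By (C3) and the scaling of the weights, $\mathbb EM_\omega(A)\to\int_A\omega$ for every interval $A\subset(0,1)$. Small neighbourhoods of the endpoints of $J_\lambda$ therefore have small expected mass. If $\lambda>0$, the mass of the remaining part of $J_\lambda^c$ tends to zero by Lemma A.3 and (A.5). Hence
$$M_\omega((0,u])\to\int_0^u\omega\,\mathbb 1_{J_\lambda}\quad\text{in probability, for all }u\in(0,1].$$
We have $J_0=(0,1)$, and for $\lambda>0$ the endpoints of $J_\lambda$ are $\Phi(\pm\sqrt{2\log(1/\lambda)})$. So $\hat u$ converges to $\Omega^{-1}(\tau)$ in the first case and to $\Omega^{-1}((1-\tau)\tau_-+\tau\tau_+)$ in the second. This proves (i) and (ii).

*Step 3: the case $\lambda\ge1$.* Apply Lemma A.4 to $J=[1/2,1/2+1/L]$, with $m=h^{-1+o(1)}$. Take $t<\lambda^{-1/2}$, or $t=0$ if $\lambda=\infty$. Letting $t$ approach $\lambda^{-1/2}$ and $\epsilon$ approach $0$ gives
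$$\Lambda^{-1}\log M_\omega((0,1))\ge-(1-\lambda^{-1/2})^2+o_p(1).$$
Outside any fixed neighbourhood of $1/2$, the infimum of $g$ exceeds $1\ge1/\lambda$. By Lemma A.3 and (A.5), the mass there has a strictly smaller exponent. The normalised measure thus converges to the point mass at $1/2$, which proves (iii). ∎

### Proof of Corollary 3.2

Given $\boldsymbol X_0=\boldsymbol x$, the variable $T_0$ has a continuous law and is independent of the sample and of $\boldsymbol Z_0$. For $0<\lambda<1$, Theorem 3.1 shows that the conditional coverage tends to
$$(\tau_2-\tau_1)(\tau_+-\tau_-)=(\tau_2-\tau_1)\,\mathbb P\big(F_T(T_0)\in J_\lambda\mid\boldsymbol X_0=\boldsymbol x\big).$$
Integrate over $\boldsymbol x$ and use the uniformity of $F_T(T_0)$. The other two cases follow in the same way. ∎

### Proof of Theorem 3.3 for $\lambda<1$

Part (i) follows from Step 2 above, with $g=1$ and $J_\lambda=(0,1)$.

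For (ii), put $t_*=\min(2,\lambda^{-1/2})$, so that $r=r(\lambda)=(t_*-1)(1/t_*-\lambda)<1/2$. Define the nondecreasing function
$$S(u)=M_\omega((0,u])-\tau M_\omega((0,1)).$$
Then $\hat u=\min\{u:S(u)\ge0\}$, while $\hat m^0_\tau$ is attached to $u^0=\min\{u:\mathbb ES(u)\ge0\}$. Near $\Omega^{-1}(\tau)$ we have $Y_{(i)}=Q(u_i)+O_p(n^{-1/2})$ uniformly, and $n^{-1/2}=o(h)$. It therefore suffices to prove that $|\hat u-u^0|=h^{r+o_p(1)}$.

*Upper bound.* Apply Lemma A.2 on $[h,1-h]$ with $t=t_*$. The two boundary intervals have expected mass $O(h)$, so $\mathbb E|S(u)-\mathbb ES(u)|\le h^{r+o(1)}$ uniformly in $u$. Also $\pm\mathbb ES(u^0\pm\ell)\asymp\ell$ whenever $\ell\to0$ and $N\ell\to\infty$. Taking $\ell=h^{r-\epsilon}$ with $0<\epsilon<r$ shows that $\mathbb P(|\hat u-u^0|>\ell)\to0$.

*Lower bound.* Fix $0<\epsilon<\frac14\min(\lambda,1/2-r)$, and now put $\ell=h^{r+\epsilon}$. On the event $|\hat u-u^0|<\ell$,
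$$|S(u^0)|\le S(u^0+\ell)-S(u^0-\ell),$$
and the right-hand side has mean $O(\ell)$. So it is enough to show that $\mathcal C(S(u^0),\ell)\to0$.

Fill $[h,u^0-2h]$ and $(u^0,1-h]$ with blocks of length $h^{1-3\epsilon}$, separated by gaps of length $2h$. The part of $(0,1)$ left over has expected mass $O(h^{1-3\epsilon})=o(\ell)$. By Lemma A.2 with $m=O(h^{3\epsilon-1})$, the centred contribution of the gaps to $S(u^0)$ has $L^{t_*}$ norm at most $h^{r+3\epsilon/t_*+o(1)}=o(\ell)$. It remains to treat $\sum_l\theta_l\eta_l$, where the $\eta_l$ are the $M_\omega$-masses of the blocks and $\theta_l\in\{1-\tau,-\tau\}$.

The $\eta_l$ are NA. For $|u-u'|\ge2h$ we have $\Gamma(u,u')=-h/\kappa$, and hence
$$|\mathrm{Cov}(W(u),W(u'))|=1-\prod_j(1-\gamma_jh/\kappa)\le2\Lambda h/\kappa.$$
Thus $\sum_{l\ne l'}|\mathrm{Cov}(\eta_l,\eta_{l'})|=O(hL)=o(\ell^2)$. By (T3), making the $\eta_l$ independent changes the characteristic function of $\ell^{-1}\sum\theta_l\eta_l$ by $o(1)$, uniformly on $[-1,1]$. The Fejér kernel $f(y)=\int_{-1}^1(1-|s|)e^{\mathrm isy}ds$ satisfies $\sup_a\mathbb Ef(\eta-a)\asymp\mathcal C(\eta,1)$, with absolute constants, for every random variable $\eta$. We may therefore assume that the $\eta_l$ are independent.

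Take $1<t<t_*$ and $0<\epsilon'<\epsilon$, and put $y=h^{1-(2t-1)\lambda+\epsilon'}$. Consider a block inside $[1/4,3/4]$. Its mean mass is $O(h^{1-3\epsilon})=o(y)$, so $\mathbb P(\eta_l\le y)\to1$. Lemma A.4, with $m\asymp h^{-3\epsilon}$, gives
$$\mathbb P(\eta_l>3y)\ge h^{\,t^2\lambda-3\epsilon+o(1)}.$$
An interval of length $y$ misses either $[0,y]$ or $(3y,\infty)$. Summing over these blocks, whose number has order $h^{3\epsilon-1}$, we get
$$D:=\sum_l\{1-\mathcal C(\eta_l,y)\}\ge h^{\,t^2\lambda-1+o(1)}\to\infty .$$
As the $|\theta_l|$ are bounded below, (T4) gives $\mathcal C(\sum\theta_l\eta_l,\ell)\le C(1+\ell/y)D^{-1/2}$. Finally,
$$y\sqrt D\ge h^{r'+o(1)},\qquad r'=\tfrac12-(2t-1)\lambda+\tfrac12t^2\lambda+\epsilon',$$
and $r'\to r$ as $t\uparrow t_*$ and $\epsilon'\downarrow0$. Choosing these parameters so that $r'<r+\epsilon$ makes the bound tend to zero. ∎

### Proof of Theorem 3.3 for $\lambda\ge1$

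Put $\alpha=\lambda^{-1/2}\in(0,1]$, $\sigma^2=2\Lambda$ and $\gamma=1/(Nh^2)$. By (A.1), $\gamma_j\asymp\gamma$ and $p\gamma\asymp L$.

*Step 1: Gaussian replacement.* We use Lindeberg's method, in the way Chatterjee (2005) applies it to partition functions. For independent standard normal variables $\varepsilon_i$, let
$$\mathbb G(u)=(Nh/\kappa)^{1/2}\sum_iw_i(u)\varepsilon_i .$$
This field has covariance $\Gamma+h/\kappa$. Fix $u\in(0,1)$ and $f\in C^3[0,1]$, and define on $\mathbb R^N$
$$F(\boldsymbol y)=f\Big(\sum_{u_i\le u}\pi_i(\boldsymbol y)\Big),\qquad\pi_i(\boldsymbol y)=\frac{\hat\omega_ie^{y_i}}{\sum_l\hat\omega_le^{y_l}}.$$
Since $\partial_l\pi_i=\pi_i(\mathbb 1_{i=l}-\pi_l)$, the absolute values of all partial derivatives of $F$ of orders one to three have a sum bounded independently of $N$ and $\boldsymbol y$.

Let $\boldsymbol a_j=(\log\xi_j(u_i))_i$ if $\max_i|\xi_j(u_i)-1|\le1/2$, and $\boldsymbol a_j=0$ otherwise. By Lemma A.1(b), the second case occurs for some $j$ with probability at most $2Npe^{-c/\gamma}\to0$. Let
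$$\boldsymbol a_j^*=\big(\sqrt{\gamma_j}\,\mathbb G_j(u_i)-\tfrac12\gamma_j\Gamma(u_i,u_i)\big)_i,$$
where the $\mathbb G_j$ are independent copies of $\mathbb G$. Lemma A.1 and an expansion of the logarithm show that the first and second moments of $\boldsymbol a_j$ and $\boldsymbol a^*_j$ agree, entry by entry, up to $O(\gamma^{3/2}+\gamma h)$. By a union bound, both vectors satisfy $\mathbb E\|\cdot\|_\infty^3=O((\gamma L)^{3/2})$. Replacing them one at a time gives
$$\Big|\mathbb EF\Big(\sum\boldsymbol a_j\Big)-\mathbb EF\Big(\sum\boldsymbol a_j^*\Big)\Big|\le Cp\{\gamma h+(\gamma L)^{3/2}\}=O\big(hL+\gamma^{1/2}L^{5/2}\big)\to0.$$
Constant factors cancel in $M_\omega((0,u])/M_\omega((0,1))$. To find the limit law of this ratio, we may thus replace $M$ by
$$M^*(A)=\frac1{Nh}\sum_{u_i\in A}\exp\big[\sigma\mathbb G(u_i)-\Lambda\{\Gamma(u_i,u_i)-\nu\}\big],$$
and $M_\omega$ by the weighted version $M^*_\omega$.

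*Step 2: the tail of a block.* On the grid points of $[h,1-h]$, the field $\mathbb G$ is stationary and $\Gamma(u,u)=\nu$. Its restrictions to sets at distance at least $2h$ are independent. Let $m=\lceil2(N+1)h\rceil$. Split these grid points into $n_b\sim1/(2hL)$ blocks of $\lfloor L\rfloor m$ points, each followed by a gap of $m$ points, and a remainder shorter than two blocks. The block masses are independent copies of a variable $U$, and $\log n_b\sim\alpha^2\sigma^2/2$.

We claim that for each $y>0$,
$$\log\mathbb P(\log U>y\sigma^2)\sim-y^2\sigma^2/2.\tag{A.6}$$
Summing the increments and using (A.2) shows that $\mathbb E\max|\mathbb G|=O(1)$ over any $m$ consecutive grid points. Since $\log U\le\sigma\max\mathbb G+O(\log L)$, Gaussian concentration of the maximum and a union bound over $\lfloor L\rfloor$ such runs give the upper bound. For the lower bound, keep a single cell. Jensen's inequality gives $\log U\ge\sigma\bar{\mathbb G}-O(\log L)$, where the cell average $\bar{\mathbb G}$ is centred Gaussian with variance tending to one.

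Now $\log U$ is a convex function of $(\varepsilon_i)$. By (T5), the finite function
$$\chi_n(y)=\sigma^{-1}\Phi^{-1}\big(\mathbb P(\log U\le y\sigma^2)\big)$$
is concave, and (A.6) says that $\chi_n(y)\to y$ for $y>0$. By concavity, its difference quotients tend to one uniformly on compact subsets of $(0,\infty)$.

Define $b=e^{y_n\sigma^2}$ by $n_b\mathbb P(U>b)=1$. Then $\chi_n(y_n)\to\alpha$ and $y_n\to\alpha$. With $\bar\Phi=1-\Phi$,
$$n_b\mathbb P(U>xb)=\frac{\bar\Phi\big(\sigma\chi_n(y_n)+(1+o(1))\sigma^{-1}\log x\big)}{\bar\Phi(\sigma\chi_n(y_n))},$$
uniformly for $|\log x|\le2\alpha\sigma^2/3$. The normal hazard rate is increasing, and is asymptotic to its argument at infinity. It follows that
$$n_b\mathbb P(U>xb)\to x^{-\alpha}\ \text{ for each }x>0,\qquad n_b\mathbb P(U>xb)\le x^{-\alpha-o(1)}\ \text{ uniformly for }x\le1.\tag{A.7}$$
For $\log x<-2\alpha\sigma^2/3$, the second statement holds simply because $n_b\le x^{-\alpha}$.

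*Step 3: normalisation.* There is a sequence $b_1\ge cb$ such that
$$n_b\,\mathbb E(1-e^{-tU/b_1})\to t^\alpha\quad\text{for all }t>0.\tag{A.8}$$
To see this, write
$$n_b\mathbb E(1-e^{-tU/b})=\int_0^\infty te^{-tx}\,n_b\mathbb P(U>xb)\,dx.$$
If $\alpha<1$, then (A.7) and dominated convergence give (A.8), with $b_1$ a constant multiple of $b$.

If $\alpha=1$, define $b_1$ by $n_b\mathbb E(1-e^{-U/b_1})=1$. By Fatou's lemma the integral above tends to infinity for every $t>0$, so $b_1/b\to\infty$. Hence $n_b\mathbb P(U>\epsilon b_1)\to0$ for each $\epsilon>0$. On $\{U\le\epsilon b_1\}$, the ratio of $1-e^{-tU/b_1}$ to $1-e^{-U/b_1}$ is $t+O(\epsilon)$. This proves (A.8) in this case too.

*Step 4: the limit.* We first discard the mass outside the blocks.

- By (A.8), $U/b_1\to0$ in probability, so any bounded number of blocks is negligible, and so is the remainder.
- A block contains $\lfloor L/2\rfloor$ independent copies of the mass $U'$ of a gap. Hence $(\mathbb Ee^{-U'/b_1})^{n_b}\ge(\mathbb Ee^{-U/b_1})^{n_b/\lfloor L/2\rfloor}\to1$. The gaps are mutually independent, so their total mass is $o_p(b_1)$.
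- On the two boundary intervals, $\max\mathbb G=O_p(1)$ and $\Gamma(u,u)\ge\nu-o(1)$. Their mass is at most $e^{o_p(\sigma^2)}=o_p(b_1)$.

By (A.8), for fixed disjoint intervals $A_l$, the variables $M^*(A_l)/b_1$ converge jointly to independent variables with Laplace transforms $\exp(-|A_l|t^\alpha)$. Bound the weights above and below by step functions, using (C3) in the interior and boundedness near $0$ and $1$. This gives
$$\frac1{b_1}\Big(M^*_\omega((0,u]),\,M^*_\omega((u,1))\Big)\xrightarrow{\ \mathcal L\ }\Big(\Big(\int_0^u\omega^\alpha\Big)^{1/\alpha}S_1,\ \Big(\int_u^1\omega^\alpha\Big)^{1/\alpha}S_2\Big),$$
where $S_1,S_2$ are independent with Laplace transform $e^{-t^\alpha}$.

If $\alpha=1$, then $S_1=S_2=1$, and part (i) follows for $\lambda=1$. If $\alpha<1$, then
$$\mathbb P(\hat u\le u)\to\mathbb P\bigg(\Big(\frac{S_2}{S_1}\Big)^\alpha\le\frac{(1-\tau)^\alpha\int_0^u\omega^\alpha}{\tau^\alpha\int_u^1\omega^\alpha}\bigg).$$
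The variable $(S_2/S_1)^\alpha$ has the law associated with Lamperti (1958), with density
$$\frac{\sin\pi\alpha}{\pi\alpha\,(y^2+2y\cos\pi\alpha+1)},\qquad y>0.$$
Its distribution function is $(\pi\alpha)^{-1}\arg(1+ye^{\mathrm i\pi\alpha})$. This proves (iii). ∎

### Proof of Proposition 4.1

By (A.1),
$$\gamma_j\sim\frac{\kappa^2}{Nh^2q(1/2)\,q(v_j)},\tag{A.9}$$
uniformly over $v_j\in[h,1-h]$ in the mirror case, and over any range where $Nhq(v_j)\to\infty$ in the probit case.

For interior $\boldsymbol z$, Hoeffding's inequality and (C2) give $\max_j|v_j-F_{Z_j}(z_j)|=o_p(1)$. This yields (b) and the interior case of (a), with all indices regular.

For random $\boldsymbol z$, the numbers $(N+1)v_j$ are independent and uniform on $\{0,\dots,N\}$, given $N$. In the mirror case, an expected fraction $O(h)$ of the $v_j$ falls outside $[h,1-h]$, and $\gamma_j=O(1/(Nh^2))$ for these indices too. This completes (a).

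For (c), suppose first that the limit is positive, so that $p\asymp Nh^2\sqrt L$. Let $\epsilon=1/(p\log p)$ and $s=\Phi^{-1}(1-\epsilon)\sim\sqrt{2\log p}$. With probability tending to one, all the $v_j$ lie in $[\epsilon,1-\epsilon]$. Since $Nh\epsilon\to\infty$, relation (A.9) holds on that interval, and sums of $1/q$ and $1/q^2$ over its grid points are asymptotic to the corresponding integrals.

The variable $\mathbb 1(\epsilon\le v_j\le1-\epsilon)/q(v_j)$ therefore has mean asymptotic to $2s$. Its second moment is of order
$$\int_{-s}^s\frac{dx}{\phi(x)}=O\Big(\frac1{s^2\epsilon}\Big)=O(p).$$
By Chebyshev's inequality, $\sum_j1/q(v_j)=2ps\,(1+o_p(1))$. Inserting this and $q(1/2)=(2\pi)^{-1/2}$ into (2.3) and (A.9) gives the stated value of $\lambda$.

An irregular index has $q(v_j)\le CL^2/(Nh^2)=p^{-1+o(1)}$, and so $|\Phi^{-1}(v_j)|\ge(1-o(1))s$. Such values account for a fraction $o(1)$ of the truncated mean above. Markov's inequality now gives the last part of (C4). Finally, the case of a zero limit follows from the positive case, because $\lambda_n$ is nondecreasing in $p$. ∎

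## References

Ben Arous, G., Bogachev, L. and Molchanov, S. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 579–612.

Bengtsson, T., Bickel, P. and Li, B. (2008). Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. *IMS Collections* 2, 316–334.

Biroli, G. and Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

Bovier, A., Kurkova, I. and Löwe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.* 30, 605–651.

Charpentier, A., Fermanian, J.-D. and Scaillet, O. (2006). The estimation of copulas: theory and practice. In *Copulas: From Theory to Application in Finance*. Risk Books.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Cranston, M. and Molchanov, S. (2005). Limit laws for sums of products of exponentials of iid random variables. *Israel J. Math.* 148, 115–136.

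De Backer, M., El Ghouch, A. and Van Keilegom, I. (2017). Semiparametric copula quantile regression for complete or censored data. *Electron. J. Stat.* 11, 1660–1698. arXiv:1603.07493.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 2613–2626.

Dette, H., Van Hecke, R. and Volgushev, S. (2014). Some comments on copula-based regression. *J. Amer. Statist. Assoc.* 109, 1319–1324.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 281–301.

Fan, J. and Fan, Y. (2008). High-dimensional classification using features annealed independence rules. *Ann. Statist.* 36, 2605–2637.

Gauss, J. and Nagler, T. (2025). Properties of stepwise parameter estimation in high-dimensional vine copulas. arXiv:2511.17291.

Geenens, G., Charpentier, A. and Paindaveine, D. (2017). Probit transformation for nonparametric kernel estimation of the copula density. *Bernoulli* 23, 1848–1873.

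Gijbels, I. and Mielniczuk, J. (1990). Estimating the density of a copula function. *Comm. Statist. Theory Methods* 19, 445–464.

Holmsen, S., Øksnes, B. O., Hobæk Haff, I., Richardson, S. and Ramezani-Kebrya, A. (2026). Non-parametric mutual information estimation with vine copulas. arXiv:2611.07693.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11, 286–295.

Lamperti, J. (1958). An occupation time theorem for a class of stochastic processes. *Trans. Amer. Math. Soc.* 88, 380–387.

Madaule, T., Rhodes, R. and Vargas, V. (2016). Glassy phase and freezing of log-correlated Gaussian potentials. *Ann. Appl. Probab.* 26, 643–690.

Merhav, N. (2010). Threshold effects in parameter estimation as phase transitions in statistical mechanics. arXiv:1005.3620.

Nagler, T. and Czado, C. (2016). Evading the curse of dimensionality in nonparametric density estimation with simplified vine copulas. *J. Multivariate Anal.* 151, 69–89.

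Nagler, T. and Vatter, T. (2024). Solving estimating equations with copulas. *J. Amer. Statist. Assoc.* 119. arXiv:1801.10576.

Newman, C. M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In *Inequalities in Statistics and Probability*, IMS Lecture Notes 5, 127–140.

Noh, H., El Ghouch, A. and Bouezmarni, T. (2013). Copula-based regression estimation and inference. *J. Amer. Statist. Assoc.* 108, 676–688.

Noh, H., El Ghouch, A. and Van Keilegom, I. (2015). Semiparametric conditional quantile estimation through copula-based multivariate models. *J. Bus. Econom. Statist.* 33, 167–178.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.* 13, 343–356.

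Tepegjozova, M., Zhou, J., Claeskens, G. and Czado, C. (2022). Nonparametric C- and D-vine-based quantile regression. *Depend. Model.* 10, 1–21.

Zavatone-Veth, J. A. and Pehlevan, C. (2024). Nadaraya–Watson kernel smoothing as a random energy model. arXiv:2408.03769.
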